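\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\done}{\hfill\rule{6pt}{6pt}}

\begin{document}

\title{A Short Proof of the Capacity Regions of Two Modulo-Additive Two-Way Channels with Independent Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user of a two-way channel may choose each input in the light of everything it has received so far. Song, Alajaji and Linder proved that this freedom does not enlarge the capacity regions of two modulo-additive channels with mutually independent noise processes. One is the two-user channel with stationary ergodic noise. The other is the multiple access/degraded broadcast channel with stationary ergodic noise in the multiple access direction and memoryless noise in the broadcast direction. This paper derives both theorems, under the same hypotheses, from two short lemmas. The converses rest on the fact that every adaptive code maps noise to outputs injectively, and achievability rests on one random coding estimate. No coding theorem or cardinality bounding lemma is invoked. Apart from elementary properties of entropy, only Fano's inequality and the Shannon--McMillan theorem are needed.
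\end{abstract}

\section{Introduction}

In Shannon's two-way channel \cite{Shannon}, every user is both a sender and a receiver, so an input may depend on the user's earlier outputs as well as on its message. This dependence, called adaptation, can correlate the inputs of users whose messages are independent. Shannon's inner bound allows only independent inputs, and his outer bound allows all joint distributions. Both were later sharpened \cite{Han,Hekstra}, but a gap remains in general.

For certain channels, adaptation brings no gain in rate. Cheng and Devroye \cite{Cheng} showed this for several deterministic networks. Song, Alajaji and Linder \cite{Song} showed it for the additive-noise two-user two-way channel (2TWC) and multiple access/degraded broadcast channel (MA/DBC) defined in Section~\ref{sec:model}. Weng \emph{et al.} \cite{Weng} later treated wider classes of two-user channels, with and without memory, and of memoryless three-user channels. There are parallel results on feedback for additive-noise channels \cite{Alajaji}, additive-noise multiple access channels \cite{Permuter} and physically degraded broadcast channels \cite{ElGamal}.

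The proof in \cite{Song} takes achievability from the coding theorems for three one-way channels. Its converses expand every rate letter by letter, use five Markov chain relations, and end with an appeal to the convex cover method to bound the alphabet of an auxiliary variable. In this paper we prove the same two theorems, with three simplifications.
\begin{itemize}
\item Once the messages and the noise in the opposite direction are fixed, the outputs in one direction are a one-to-one function of the noise in that direction (Lemma~\ref{lem:inj}). This handles adaptation and noise memory together, for the whole block and for both channels. The five Markov chains give way to one observation: a fresh letter of memoryless noise is independent of the past.
\item The broadcast rates of any code are bounded by an average of explicit rate pairs, each of which already belongs to the claimed region. There is therefore no auxiliary alphabet to reduce.
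\item These rate pairs are reached by adding two codewords. Every decoding step then recovers one codeword in additive noise, and one estimate (Lemma~\ref{lem:pack}) replaces the three coding theorems.
\end{itemize}

The individual devices have precedents, and the contribution here is the proof obtained by combining them. Injectivity of the noise-to-output map is used for one-way zero-error feedback codes by Saberi, Farokhi and Nair \cite[Sec.~3.1]{Saberi}. Conditioning on the past outputs of both broadcast receivers goes back to El Gamal \cite{ElGamal}, and our history $T_i$ is equivalent to the variable $U_i$ of \cite{Song}. Superposition coding is due to Cover \cite{Cover} and Bergmans \cite{Bergmans}. Benzel \cite{Benzel}, building on the convex hull description of Witsenhausen and Wyner \cite{WW}, showed that adding independent codewords is optimal for the one-way additive degraded broadcast channel; see also \cite{Xie}. The use of Markov's inequality in Lemma~\ref{lem:pack} is as in Lomnitz and Feder \cite{Lomnitz}. None of these results is assumed below.

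Section~\ref{sec:model} sets out the models. The 2TWC is treated in Section~\ref{sec:twc} and the MA/DBC in Section~\ref{sec:madbc}. Section~\ref{sec:end} contains closing comments.

\section{Channel Models}\label{sec:model}

All inputs, outputs and noise letters lie in $\mathcal Q=\mathbb Z/q\mathbb Z$, and blocks are added letterwise. At time $i$, user $j$ sends $X_{j,i}$ and receives $Y_{j,i}$. Logarithms are to base $2$. The entropy rate of a stationary process is $\bar H(Z)=\lim_n H(Z^n)/n$. In both models the messages are uniform on finite sets, and \emph{all messages and noise processes are mutually independent}.

\subsection{Discrete Additive-Noise 2TWC}\label{sub:twc}

Users 1 and 2 send messages $W_1$ and $W_2$, respectively, to each other over
\begin{align*}
Y_{1,i}&=X_{1,i}+X_{2,i}+Z_{1,i},\\
Y_{2,i}&=X_{1,i}+X_{2,i}+Z_{2,i}.
\end{align*}
Each of the two noise processes is stationary and ergodic.

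\begin{definition}
In a code of length $n$, each input $X_{j,i}$ is a function of $Y_j^{i-1}$ and the messages sent by user $j$. From $Y_j^n$ and those same messages, user $j$ estimates the messages addressed to it. The code is \emph{non-adaptive} if the inputs do not depend on the outputs.
\end{definition}

\begin{definition}
A tuple of nonnegative rates is \emph{achievable} if there are codes of lengths $n=1,2,\dots$ in which each message of rate $R$ has at least $2^{nR}$ values and all error probabilities tend to zero. The \emph{capacity region} is the closed convex hull of the achievable tuples.
\end{definition}

\subsection{Discrete Additive-Noise MA/DBC}\label{sub:madbc}

There are three users and four messages $W_{13},W_{23},W_{31},W_{32}$, where $W_{jk}$ goes from user $j$ to user $k$. The outputs are
\begin{align*}
Y_{1,i}&=X_{1,i}+X_{3,i}+Z_{1,i},\\
Y_{2,i}&=X_{2,i}+X_{3,i}+Z_{1,i}+Z_{2,i},\\
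Y_{3,i}&=X_{1,i}+X_{2,i}+X_{3,i}+Z_{3,i}.
\end{align*}
The processes $\{Z_{1,i}\}$ and $\{Z_{2,i}\}$ are i.i.d., with generic letters $Z_1$ and $Z_2$. The process $\{Z_{3,i}\}$ need only be stationary and ergodic. Definitions 1 and 2 apply unchanged.

\section{Capacity Region of the Additive-Noise 2TWC}\label{sec:twc}

\begin{theorem}[{\cite[Theorem 1]{Song}}]\label{thm:twc}
For the 2TWC of Section~\ref{sub:twc}, with independent stationary ergodic noise processes, the capacity region is the rectangle
\begin{align*}
0\le R_1&\le\log q-\bar H(Z_2),\\
0\le R_2&\le\log q-\bar H(Z_1).
\end{align*}
Non-adaptive codes give the same region.
\end{theorem}

\subsection{Achievability}

The Shannon--McMillan theorem \cite[Sec.~16.8]{CT} states that if $N$ is a stationary ergodic process on a finite alphabet and $P_N$ is the law of $N^n$, then $-\frac1n\log P_N(N^n)\to\bar H(N)$ in probability.

For a distribution $p$ on $\mathcal Q$, a \emph{$p$-codebook} of rate $R$ is a list of $\lceil2^{nR}\rceil$ words $C(m)\in\mathcal Q^n$ whose letters are all drawn independently from $p$. We say that a rate is \emph{below} $r$ if it is zero or strictly less than $r$.

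\begin{lemma}\label{lem:pack}
Let a $p$-codebook $C$ of rate $R$, a uniform index $W$, a stationary ergodic process $N$ on $\mathcal Q$ and a letter $V\sim p$ be independent. Suppose that $p$ is uniform or that $N$ is i.i.d. If $R$ is below $H(V+N_1)-\bar H(N)$, then $W$ can be estimated from $C$ and $Y^n=C(W)+N^n$ with error probability tending to zero.
\end{lemma}

\begin{IEEEproof}
For $R=0$ there is only one index, so let $R>0$. Under either hypothesis $Y^n$ is i.i.d.\ with letters distributed as $V+N_1$. Write $P_Y$ for its law. Decode to an index $m$ that maximizes the score $P_N(Y^n-C(m))$.

Condition on $(W,C(W),N^n)$. The correct index has score $P_N(N^n)$. The score of any other index has mean
\[
\sum_{x\in\mathcal Q^n}p^{\otimes n}(x)P_N(Y^n-x)=P_Y(Y^n).
\]
By Markov's inequality and the union bound, the error probability is at most
\[
\mathbb E\min\left\{1,\ \frac{2^{nR}P_Y(Y^n)}{P_N(N^n)}\right\}.
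\]
The logarithm of the fraction, divided by $n$, converges in probability to $R-H(V+N_1)+\bar H(N)<0$. The expectation therefore tends to zero.
\end{IEEEproof}

Let user $j$ send $C_j(W_j)$, where $C_1$ and $C_2$ are uniform codebooks. After subtracting their own inputs, users 2 and 1 hold $C_1(W_1)+Z_2^n$ and $C_2(W_2)+Z_1^n$, respectively. If both rates are below the bounds of Theorem~\ref{thm:twc}, Lemma~\ref{lem:pack} shows that the sum of the error probabilities, averaged over the codebooks, tends to zero. For each $n$, some fixed codebooks do at least as well as the average. Taking the closure gives the rectangle.\done

\subsection{Converse}

Suppose that a message $W$ of rate $R$ can be estimated with error probability $\epsilon_n\to0$ from an observation $Y$ and side information $S$ independent of $W$. Fano's inequality gives $I(W;Y|S)\ge(1-\epsilon_n)nR-1$, and so
\begin{equation}\label{eq:fano}
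nR\le H(Y|S)-H(Y|S,W)+o(n).
\end{equation}
The next lemma bounds the subtracted term in both models. Write $\mathbf W$ for the tuple of all messages. For a set $J$ of users, put $Y_J^n=(Y_j^n)_{j\in J}$ and $Z_J^n=(Z_j^n)_{j\in J}$.

\begin{lemma}\label{lem:inj}
Let $J$ be $\{1\}$ or $\{2\}$ in the 2TWC, or $\{3\}$ or $\{1,2\}$ in the MA/DBC. Every code satisfies
\[
H(Y_J^n|\mathbf W)\ge H(Z_J^n).
\]
\end{lemma}

\begin{IEEEproof}
Fix $\mathbf W$ and the remaining noise $Z_{J^c}^n$. Then $Y_J^n$ is a function of $Z_J^n$, and we claim that it is injective. Run the code on two values of $Z_J^n$ that first differ at time $i$. The two runs agree at every user before time $i$, so they have the same inputs at time $i$. For fixed inputs, the channel equations show that $Y_{J,i}$ determines $Z_{J,i}$. The two values of $Y_{J,i}$ thus differ, which proves the claim. Consequently,
\begin{align*}
H(Y_J^n|\mathbf W)&\ge H(Y_J^n|\mathbf W,Z_{J^c}^n)\\
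&=H(Z_J^n|\mathbf W,Z_{J^c}^n)=H(Z_J^n),
\end{align*}
where the last step uses independence.
\end{IEEEproof}

For an achievable pair, \eqref{eq:fano} with $(W,S,Y)=(W_1,W_2,Y_2^n)$ and Lemma~\ref{lem:inj} give
\[
nR_1\le n\log q-H(Z_2^n)+o(n).
\]
Hence $R_1\le\log q-\bar H(Z_2)$. Exchanging the users gives the bound on $R_2$.\done

\begin{remark}
Independence between the two noise processes is used only in the last equality in the proof of Lemma~\ref{lem:inj}. It cannot simply be dropped: \cite[Remark 3]{Song} shows that adaptation can help when one noise process is a delayed copy of the other.
\end{remark}

\section{Capacity Region of the Additive-Noise MA/DBC}\label{sec:madbc}

Put $c=\log q-\bar H(Z_3)$. For a distribution $p$ on $\mathcal Q$, let $V\sim p$ be independent of $(Z_1,Z_2)$ and define the nonnegative numbers
\begin{align*}
a(p)&=H(V+Z_1)-H(Z_1),\\
b(p)&=\log q-H(V+Z_1+Z_2).
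\end{align*}
For $s,t\ge0$, let $\mathcal B(s,t)$ be the set of nonnegative quadruples $(R_{13},R_{23},R_{31},R_{32})$ with
\[
R_{13}+R_{23}\le c,\qquad R_{31}\le s,\qquad R_{32}\le t.
\]
Let $\mathcal R$ be the closed convex hull of $\bigcup_p\mathcal B(a(p),b(p))$.

\begin{theorem}[{cf.\ \cite[Theorem 2]{Song}}]\label{thm:madbc}
Consider the MA/DBC of Section~\ref{sub:madbc}, whose noise processes are independent, with $\{Z_{1,i}\}$ and $\{Z_{2,i}\}$ i.i.d.\ and $\{Z_{3,i}\}$ stationary and ergodic. Its capacity region is the closed convex hull of the nonnegative quadruples for which
\begin{align}
R_{13}+R_{23}&\le\log q-\bar H(Z_3),\label{eq:r1}\\
R_{31}&\le I(X_3;X_3+Z_1|U),\label{eq:r2}\\
R_{32}&\le I(U;X_3+Z_1+Z_2)\label{eq:r3}
\end{align}
hold for some $(U,X_3)$ independent of $(Z_1,Z_2)$ with $|\mathcal U|\le q+1$. This set equals $\mathcal R$, and non-adaptive codes give the same region.
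\end{theorem}

We first check that the two descriptions agree. If $(\bar a,\bar b)=\sum_k\lambda_k\,(a(p_k),b(p_k))$ is a finite convex combination, then
\begin{equation}\label{eq:avg}
\mathcal B(\bar a,\bar b)\subseteq\mathcal R.
\end{equation}
Indeed, a point of $\mathcal B(\bar a,\bar b)$ has the form $(R_{13},R_{23},\alpha\bar a,\beta\bar b)$ with $\alpha,\beta\in[0,1]$. It is the $\lambda$-average of the points $(R_{13},R_{23},\alpha a(p_k),\beta b(p_k))$ of $\mathcal R$.

Given $(U,X_3)$, let $p_u$ be the law of $X_3$ given $U=u$. The right side of \eqref{eq:r2} equals $\mathbb E\,a(p_U)$, and that of \eqref{eq:r3} is at most $\mathbb E\,b(p_U)$. By \eqref{eq:avg}, the set described by \eqref{eq:r1}--\eqref{eq:r3} lies in $\mathcal R$. Conversely, given $p$, take $X_3=U+V$ with $U$ uniform on $\mathcal Q$ and independent of $(V,Z_1,Z_2)$. Then $|\mathcal U|=q$, and the two right sides are exactly $a(p)$ and $b(p)$. It remains to show that the capacity region is $\mathcal R$.

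\subsection{Achievability}

Fix $p$. The set $\mathcal B(a(p),b(p))$ is the convex hull of its faces $R_{23}=0$ and $R_{13}=0$, so it suffices to treat these. Take $R_{23}=0$ and let user 2 send zeros. (For the other face, user 1 sends zeros and user 2 sends the codeword.) Let $R_{13}$, $R_{31}$ and $R_{32}$ be below $c$, $a(p)$ and $b(p)$, respectively.

Draw uniform codebooks $C_{13},C_{32}$ and a $p$-codebook $C_{31}$ independently. With $V^n=C_{31}(W_{31})$, send
\[
X_1^n=C_{13}(W_{13}),\qquad X_3^n=C_{32}(W_{32})+V^n.
\]
After subtracting their own inputs, the users hold
\begin{align*}
\text{user 3:}&\quad C_{13}(W_{13})+Z_3^n,\\
\text{user 2:}&\quad C_{32}(W_{32})+(V^n+Z_1^n+Z_2^n),\\
\text{user 1:}&\quad C_{32}(W_{32})+(V^n+Z_1^n).
\end{align*}
Each of the two sums in parentheses is an i.i.d.\ block independent of $(C_{32},W_{32})$. By Lemma~\ref{lem:pack}, user 3 can decode $W_{13}$ and user 2 can decode $W_{32}$. User 1 can also decode $W_{32}$, because $H(V+Z_1)\le H(V+Z_1+Z_2)$. It subtracts the decoded word and, unless it has erred, obtains $C_{31}(W_{31})+Z_1^n$. Since $R_{31}$ is below $a(p)$, Lemma~\ref{lem:pack} recovers $W_{31}$ from this block.

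The probability of any error is at most the sum of the error probabilities in these four applications of the lemma, so it tends to zero. Fixing codebooks at least as good as the average and taking the closed convex hull gives $\mathcal R$.\done

\subsection{Converse}

Consider codes for an achievable quadruple. Apply \eqref{eq:fano} with $W=(W_{13},W_{23})$, $S=(W_{31},W_{32})$ and $Y=Y_3^n$. Lemma~\ref{lem:inj} with $J=\{3\}$ gives
\[
n(R_{13}+R_{23})\le n\log q-H(Z_3^n)+o(n),
\]
so $R_{13}+R_{23}\le c$.

Next put $G=(W_{13},W_{23},W_{32})$. We have
\begin{align}
nR_{31}&\le H(Y_1^n,Y_2^n|G)-nH(Z_1,Z_2)+o(n),\label{eq:c1}\\
nR_{32}&\le n\log q-H(Y_2^n|G)+o(n).\label{eq:c2}
\end{align}
The first line is \eqref{eq:fano} with $S=G$ and $Y=(Y_1^n,Y_2^n)$, followed by Lemma~\ref{lem:inj} with $J=\{1,2\}$. The second is \eqref{eq:fano} with $S=(W_{13},W_{23})$ and $Y=Y_2^n$.

Let $T_i=(G,Y_1^{i-1},Y_2^{i-1})$, and let $p_i$ be the conditional law of $X_{3,i}$ given $T_i$. Thus $p_i$ is a random distribution with finitely many possible values. The history $T_i$ determines $X_{1,i}$ and $X_{2,i}$. Also, $(T_i,X_{3,i})$ is a function of the messages and the noise before time $i$, so it is independent of $(Z_{1,i},Z_{2,i})$. Given $T_i$, the pair $(Y_{1,i},Y_{2,i})$ is therefore distributed as a fixed translate of
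\[
(V+Z_1,\ V+Z_1+Z_2),\qquad V\sim p_i.
\]
This pair has entropy $H(V+Z_1)+H(Z_2)=a(p_i)+H(Z_1,Z_2)$, and its second coordinate has entropy $\log q-b(p_i)$. Set
\[
(\bar a_n,\bar b_n)=\frac1n\sum_{i=1}^n\mathbb E\,\big(a(p_i),b(p_i)\big).
\]
By the chain rule, and since conditioning cannot increase entropy,
\begin{align*}
H(Y_1^n,Y_2^n|G)&=\sum_{i=1}^nH(Y_{1,i},Y_{2,i}|T_i)\\
&=n\bar a_n+nH(Z_1,Z_2),\\
H(Y_2^n|G)&\ge\sum_{i=1}^nH(Y_{2,i}|T_i)=n\log q-n\bar b_n.
\end{align*}
Substituting in \eqref{eq:c1} and \eqref{eq:c2} gives
\[
R_{31}\le\bar a_n+o(1),\qquad R_{32}\le\bar b_n+o(1).
\]
The quadruple is thus within $o(1)$ of $\mathcal B(\bar a_n,\bar b_n)$, which lies in $\mathcal R$ by \eqref{eq:avg}. As $\mathcal R$ is closed and convex, it contains the capacity region.\done

\begin{remark}
The dependence of $X_{3,i}$ on $Y_3^{i-1}$, and hence on noise with memory, affects the last computation only through the distributions $p_i$. These need not be identified, because $\mathcal R$ admits every distribution on $\mathcal Q$.
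\end{remark}

\section{Conclusion}\label{sec:end}

We have derived both capacity theorems of \cite{Song}, including the cardinality bound, from an injectivity lemma and one random coding estimate. With independent noise processes, no adaptive code can push the conditional entropy of the outputs in one direction, given the messages, below the entropy of the noise in that direction. This settles the converse for the 2TWC and for the multiple access direction. With memoryless broadcast noise, the chain rule then bounds the two remaining rates by an average of pairs that non-adaptive codes already reach.

\end{document}
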